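# Risk-constrained LQR with Full Linear Feedback Is NP-hard to Approximate under Slightly Biased Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Ye, Gupta and Zhu analyze gradient methods that seek a stationary point of the risk-constrained linear quadratic regulator (LQR) problem over policies $u=-Kx$. They ask whether convergence is global when $K$ is unstructured. We show that no efficient global guarantee is possible when the noise has a nonzero mean, unless P = NP. For a single-input delay line with $n$ states and any constant $c$, the optimal cost is strongly NP-hard to approximate within $n^c$. This holds for Gaussian noise whose mean is at most $n^{-c}$ standard deviations, even if a strictly feasible gain is supplied. We also find an exact threshold for meeting the risk tolerance, when the noise sources are independent with a common law of skewness $\gamma\ne0$ and kurtosis $\kappa$. On instances where a convex design that ignores the mean leaves a vanishing state mean, that design meets the tolerance within a factor tending to $(\kappa-1)/(\kappa-1-\gamma^2)$, and every smaller factor is NP-hard. With two inputs and a large mean, even the unconstrained LQR cost is NP-hard to approximate within $n^c$.

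## I. Introduction

The linear quadratic regulator (LQR) is a standard example of a nonconvex problem that gradient methods solve globally [2]. This has encouraged the use of such methods for its constrained variants. One variant bounds the mean-variance risk, which Tsiamis et al. [3] rewrote as a quadratic constraint with an added linear term. Its optimal policy is affine, and Zhao, You and Başar [4] proved global convergence of primal-dual learning over affine policies.

Kwon, Ye, Gupta and Zhu [1] work with linear policies $u=-Kx$, possibly sparse, and their noise statistics include an arbitrary mean. They propose two single-loop algorithms, GDmax and SGDmax, and analyze convergence to stationary points. Their experiments suggest that convergence is global under full feedback, and they leave this as an open question [1, Remark 2].

Meanwhile, the closest hardness results that we know restrict the gain or change the plant model. Blondel and Tsitsiklis [5] impose interval bounds on the gain, and Minasyan et al. [6] use time-varying systems. Static output feedback stabilization was recently proved NP-hard by Löfberg [7], Ahmadi et al. [8], Barkai and Shames [9], and Liu [10]. These results do not cover an unrestricted full-state gain for a time-invariant plant with i.i.d. noise, where stabilization is easy.

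Our goal is to determine how far the guarantee of [1] can be strengthened under full feedback. For zero-mean noise, every stationary point is globally optimal by a short known argument. We prove that an inverse-polynomial mean already makes the cost NP-hard to approximate within any polynomial factor (Theorem 1). For skewed noise and weakly biased instances, we identify the exact factor within which the risk tolerance can be met efficiently (Theorem 2). With two inputs and a large mean, neither the cost nor the risk can be approximated on its own (Theorem 3).

The hardness comes from the absence of an offset in the policy. A linear controller that needs a steady input must extract it from noisy states. When the mean is small, this requires long averaging, and hence a closed-loop pole near one. Such a pole is expensive unless its mode is almost free of noise. We choose the noise covariance so that a quiet slow mode is compatible with stability exactly when a given subspace contains a stable polynomial, and we make that question NP-hard.

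Sec. II states the problem. Sec. III treats the cost, and Sec. IV treats the risk tolerance. Sec. V gives an explicit two-state example with a bad local minimum, and Sec. VI concludes. The lemmas and theorems are proved in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\operatorname{dg}S$ is the vector of diagonal entries of $S$. A vector $p$ is identified with the polynomial $p(\zeta)=\sum_jp_j\zeta^{j-1}$. Rational data are *polynomially bounded* if their numerators and denominators are. *Strongly NP-hard* means NP-hard on such data. Unnamed constants depend at most on the noise law.

## II. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t=\bar w+F\xi_t,$$
with $x_t\in\mathbb R^n$, $F$ invertible, and $W=FF^\top$. All coordinates of all the $\xi_t$ are independent copies of a scalar $\xi$ with mean zero and variance one. The law of $\xi$ is fixed throughout. We assume only that
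$$\gamma=\mathbb E\xi^3,\qquad \chi=\mathbb E\xi^4-1$$
are finite and rational. By Cauchy–Schwarz, $\chi\ge\gamma^2$. Changing the signs of $\xi$ and $F$ lets us take $\gamma\geq0$. Gaussian noise has $(\gamma,\chi)=(0,2)$. The *bias* $\beta=\|F^{-1}\bar w\|$ measures the noise mean in standard deviations.

Let $\mathcal K$ be the set of all stabilizing gains, with no sparsity constraint. Under $u_t=-Kx_t$ with $K\in\mathcal K$, expectations refer to the stationary process, whose state has mean $\mu$ and covariance $\Sigma\succeq W$. Let $\mathcal H_t$ be the history before time $t$. The full-feedback problem of [1] is
$$\min_{K\in\mathcal K}\ R_0(K)=\mathbb E[x^\top Qx+u^\top Ru]\quad\text{s.t.}\quad R_c(K)=\mathbb E\operatorname{Var}(x_t^\top Qx_t\mid\mathcal H_t)\le\delta. \tag{1}$$
We take $Q,R\succ0$, except that $Q$ is semidefinite in Sec. V.

Put $\hat x_t=\mathbb E[x_t\mid\mathcal H_t]$ and $S=F^\top QF$. Expanding the variance of $2\hat x_t^\top QF\xi_{t-1}+\xi_{t-1}^\top S\xi_{t-1}$ gives the reformulation of [3] in the form
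$$\begin{aligned}R_c(K)&=\mathbb E\|2F^\top Q\hat x+\gamma\operatorname{dg}S\|^2+m_0\\&=V(K)+m_0+\|2F^\top Q\mu+\gamma\operatorname{dg}S\|^2,\end{aligned}\tag{2}$$
where
$$V(K)=4\operatorname{tr}[QWQ(\Sigma-W)],\qquad m_0=(\chi-\gamma^2)\|\operatorname{dg}S\|^2+2\sum_{i\ne j}S_{ij}^2 .$$
Both $V(K)$ and $m_0$ are nonnegative. With $\mathcal L=R_0+\lambda(R_c-\delta)$, the algorithms of [1] minimize
$$\Phi(K)=\max_{0\le\lambda\le\Lambda}\mathcal L(K,\lambda)=R_0(K)+\Lambda\max\{R_c(K)-\delta,0\}.$$
A gain is *stationary* if $\nabla_K\mathcal L(K,\lambda)=0$ for some maximizing $\lambda$.

If $\bar w=0$, then $\mu=0$ and $\mathcal L(\cdot,\lambda)$ is an ordinary LQR cost plus a constant. Its stationary points are global minimizers [2]. A stationary $K$ therefore satisfies
$$\Phi(K')\ge\mathcal L(K',\lambda)\ge\mathcal L(K,\lambda)=\Phi(K)$$
for every $K'\in\mathcal K$. The rest of the paper concerns $\bar w\neq0$.

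## III. Hardness of Minimizing the Cost

We reduce from set splitting. An instance $\mathcal T$ is a list of triples from $\{1,\dots,r\}$, with repeated entries allowed. It is *splittable* if some $a\in\{\pm1\}^r$ is nonconstant on every triple. Deciding this is NP-complete [11, SP4].

**Lemma 1 (Hidden stable polynomial).** *From $\mathcal T$ one can compute in polynomial time integers $N$ and $1/\eta$, polynomial in the size of $\mathcal T$ with $1/\eta\ge N\ge4$, and a rational subspace $L\subset\mathbb R^N$. Every $q\in L$ satisfies $q(0)=q(1)$. With*
$$\Omega=\{\zeta:\ 1/2<|\zeta|<1-\eta,\ \operatorname{Re}\zeta<0\},$$
*the following hold.*

*(a) If $\mathcal T$ is splittable, some $q\in L$ has $q(1)=1$ and $\eta\le|q|\le1/\eta$ on the closed unit disk.*

*(b) If it is not, let $q\in L$ have $q(1)\ge1/2$. Then every function that is holomorphic on $\Omega$ and within $\eta$ of $q$ there has a zero in $\Omega$.*

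The proof, in Appendix A, follows the scheme of Löfberg [7], also used in [10]. Small stability tests are placed at separate frequencies, and a fixed unstable zero excludes large parameters. We assemble the tests with Fejér kernels to obtain the inverse-polynomial gap on the unit disk that our reduction needs.

We next hide $L$ in the noise. Let $\Pi$ be the orthogonal projector onto $L^\perp$, and let $1/\epsilon$ be a positive integer. Form $F_\epsilon$ by rounding the entries of $\Pi+\epsilon I$ to the nearest multiples of $\epsilon/N$. This symmetric matrix is within $\epsilon/2$ of $\Pi+\epsilon I$ in norm. Hence, for $p\in\mathbb C^N$ and $q\in L$,
$$\tfrac\epsilon2I\preceq F_\epsilon\preceq3I,\qquad\|F_\epsilon p\|\ge\tfrac12\|\Pi p\|,\qquad\|F_\epsilon q\|\le2\epsilon\|q\|.\tag{3}$$
The plant is the delay line with $n=N+1$ states,
$$\begin{gathered}x_{1,t+1}=u_t+w_{1,t},\qquad x_{i,t+1}=x_{i-1,t}+w_{i,t}\quad(2\le i\le n),\\ F=\operatorname{diag}(F_\epsilon,M),\qquad\bar w=M\beta e_n,\end{gathered}\tag{4}$$
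where $M\ge1$ and $0<\beta\le1$. Its bias is $\beta$. Write $\nu$ and $\sigma^2$ for the mean and variance of $u_t$.

**Lemma 2 (Price of a steady input).** *Let $C=2^{14}\eta^{-10}$ and $|\nu_0|\ge1$. For the plant (4):*

*(a) An explicit gain in $\mathcal K$ has $\nu=\nu_0$ and $\sigma^2\le C\nu_0^2/\beta^2$.*

*(b) If $\mathcal T$ is splittable and $\epsilon\le\beta/|\nu_0|$, some gain in $\mathcal K$ has $\nu=\nu_0$ and $\sigma^2\le C$.*

*(c) If $\mathcal T$ is not splittable, every gain in $\mathcal K$ has $|\nu|\le C\beta(1+\sigma^2)$.*

Thus a unit mean input needs variance at most $C$ in one case, and at least $1/(C\beta)-1$ in the other. The gap grows as the bias shrinks. The risk constraint can force such a mean input, which gives our main result. The proofs are in Appendices B and C.

**Theorem 1.** *Given $\mathcal T$ and an integer $G\ge1$, one can construct in polynomial time an instance of (1) on a single-input delay line, a strictly feasible gain $K^0$, and positive numbers $J,\Lambda_0$ such that:*

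*(a) If $\mathcal T$ is splittable, some feasible gain has $R_0(K)\le J$.*

*(b) If it is not, then $\Phi(K)>GJ$ for all $K\in\mathcal K$ and all $\Lambda\ge\Lambda_0$.*

*The dimension $n$ does not depend on $G$, and the bias is at most $1/G$. The data, $K^0$, $J$ and $\Lambda_0$ are polynomially bounded in $n$ and $G$. The quantities $\|Q^{-1}\|$, $\|W^{-1}\|$, $R_0(K^0)$ and $1/(\delta-R_c(K^0))$ are at most polynomial in $n$ and $G$.*

*In particular, for every constant $c$, approximating either the value of (1) or $\min\Phi$ within a factor $n^c$ is strongly NP-hard, even with bias at most $n^{-c}$ and a strictly feasible gain given.*

**Remark 1 (Model-free learning).** At a rational gain, $R_0$, $R_c$ and their gradients can be computed exactly in polynomial time from the model. Theorem 1 therefore also covers methods that only query these quantities, including GDmax and SGDmax. No such method can guarantee an $n^c$-approximation in time polynomial in the dimension and the quantities listed in the theorem, unless P = NP, or NP = RP for randomized methods.

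**Remark 2 (Affine policies).** With $u=-Kx+l$, the mean and the covariance can be chosen separately, and global convergence is available [3], [4]. On the plant (4), the hardness is caused by omitting one scalar parameter.

## IV. Hardness of Meeting the Risk Tolerance

Suppose now that no feasible gain is supplied, and that the tolerance may be exceeded by some factor. A natural design drops the terms of (1) that involve $\mu$:
$$K^{\mathrm c}\in\operatorname*{arg\,min}_{K\in\mathcal K}\big\{\operatorname{tr}[(Q+K^\top RK)\Sigma]:\ V(K)+m_0\le\delta\big\}.\tag{5}$$
This is a standard semidefinite program [12]. Its variable is the joint covariance $Z\succeq0$ of $(x,u)$, subject to $Z_{11}=[A\ B]Z[A\ B]^\top+W$, and the gain is $-Z_{21}Z_{11}^{-1}$.

Let $b=\|\Sigma^{-1/2}\mu\|$, evaluated at $K^{\mathrm c}$. This is the state mean left by the design, measured in standard deviations. Define
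$$\Gamma=\frac{\chi}{\chi-\gamma^2},$$
with $\Gamma=\infty$ if $\chi=\gamma^2>0$. The next result is proved in Appendix D.

**Theorem 2.** *(a) Let $\chi>\gamma^2$ and $c_*=\max\{2,4/(\chi-\gamma^2)\}$. If (1) is feasible with optimal value $R_0^*$, then*
$$R_0(K^{\mathrm c})\le(1+b^2)R_0^*,\qquad R_c(K^{\mathrm c})\le\big(\sqrt\Gamma+b\sqrt{c_*}\big)^2\delta.$$

*(b) Let $\gamma>0$, and fix $1\le\alpha<\Gamma$ and $b_0>0$. It is strongly NP-hard to distinguish feasible instances from those in which $R_c(K)>\alpha\delta$ for every $K\in\mathcal K$. This holds for single-input delay lines with $K^{\mathrm c}=0$ and $b\le\beta\le b_0$.*

So $\Gamma$ is the exact threshold as $b\to0$. A convex program attains it at essentially optimal cost, while any smaller factor is NP-hard even if the cost is disregarded. For centered exponential noise, $\gamma=2$ and $\chi=8$, so the threshold is $2$. For an asymmetric two-point law, every constant factor is hard.

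For symmetric laws with $\chi>0$ we have $\Gamma=1$. The next result, proved in Appendix E, shows that the restriction to small $b$ is needed even then. It also applies to LQR without any constraint.

**Theorem 3.** *Given $\mathcal T$ and an integer $G\ge1$, one can construct in polynomial time a number $J>0$ and a two-input system with nilpotent $A$, $Q=I$ and $R=I$, such that:*

*(a) If $\mathcal T$ is splittable, some $K\in\mathcal K$ has $\max\{R_0(K),R_c(K)\}\le J$.*

*(b) If it is not, every $K\in\mathcal K$ has $\min\{R_0(K),R_c(K)\}>GJ$.*

*The dimension $n$ does not depend on $G$. The data are polynomially bounded in $n$ and $G$, and the bias is polynomially large. Hence $\inf_{\mathcal K}R_0$ and $\inf_{\mathcal K}R_c$ are each strongly NP-hard to approximate within $n^c$, for every constant $c$.*

## V. A Two-State Test Case

The same mechanism creates bad local minima in dimension two, with no complexity assumption. Let $s=10^{-3}$ and $\beta=2s^2$. For independent standard Gaussian sequences $\xi_t,\xi_t'$ and a small $\epsilon>0$, take
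$$x_{1,t+1}=u_t-s(\beta+\xi_t)+\epsilon\xi'_t,\qquad x_{2,t+1}=x_{1,t}+\beta+\xi_t,$$
with $Q=\operatorname{diag}(0,1)$ and any $R>0$. By (2),
$$R_c=2+4(s^2+\epsilon^2)+4\Psi,\qquad\Psi=\sigma^2+(\nu+(1-s)\beta)^2.$$
Choose $\delta$ so that the constraint reads $\Psi\le4s^4$. The zero gain is feasible and costs at most $2$.

Put $y=x_1+sx_2$, and write a general policy as $u=ky+s\phi x_1$. The first two nontrivial terms of the impulse response from $\xi$ to $u$ give
$$\sigma^2\ge s^4\big[\phi^2+(k(1+\phi)+s\phi^2)^2\big].$$
If $|\phi|>\sqrt5$, the bracket exceeds $5$. If $|\phi|\le\sqrt5$ and $k\ge1/2$, it is at least $(5^{-1/2}-5s)^2>1/6$, because $\phi^2+(1+\phi)^2/4\ge1/5$. So every stabilizing gain with $k\ge1/2$ costs at least $Rs^4/6$.

On the line $k=1/2$, the means satisfy $\nu=s(2\phi+1)(\nu-s\beta)$. For $|\phi|\le\sqrt5$ this gives $|\nu|\le s\beta$, and so $\Psi\ge[1/6+4(1-2s)^2]s^4$. Hence $\Psi>4.1s^4$ at every stabilizing gain on this line.

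Beyond the line lies the policy
$$u=(1-s)x_1+(s-s^6)x_2,$$
which has $k=1-s^5$. Call its gain $K^0$. It is stabilizing, since $g(\zeta)=1-(1-s)\zeta-(s-s^6)\zeta^2$ has no zero in the closed unit disk. Its mean input is $\nu=-(1-s)\beta$, so $\Psi=\sigma^2$.

To bound $\sigma$, first take $\epsilon=0$ and let $\zeta$ be the unit delay. The transfer function from $\xi$ to $y$ is $-s^6\zeta^2/g$. The Taylor coefficients of $1/g$ lie in $[0,1]$ and sum to $s^{-6}$, so $\operatorname{Var}y\le s^6$. The identity $u_t=y_{t+1}-su_{t-1}+s^2(\beta+\xi_{t-1})$ then gives $\sigma\le(s^3+s^2)/(1-s)$. Thus $\Psi(K^0)<2s^4$, and this persists for small $\epsilon>0$.

So $K^0$ is strictly feasible. Once $0.4s^4\Lambda>R_0(K^0)$, the sublevel set $\{\Phi\le\Phi(K^0)\}$ misses the line $k=1/2$. This set is compact in $\mathcal K$: a bound on $\mathbb Eu^2$ bounds $K$ and $\Sigma$, and $\Sigma$ diverges at the stability boundary. Therefore $\Phi$ has a local minimizer on the same side of the line as $K^0$. Its cost is at least $Rs^4/12$ times the optimum, and $R$ is arbitrary.

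## VI. Conclusions

Under full linear feedback, the stationarity guarantee studied in [1] implies global optimality when the noise has zero mean. Unless P = NP, it cannot be upgraded to any efficient polynomial-factor guarantee when the noise has even an inverse-polynomial mean. For skewed noise and weakly biased instances, the best efficiently attainable risk factor is $\chi/(\chi-\gamma^2)$. These are worst-case results, and the hard instances use noise covariances with large, though polynomial, condition numbers. They give a reason to learn an offset together with the gain. We leave open whether Theorem 3 holds with a single input.

## References

[1] K. Kwon, L. Ye, V. Gupta, and H. Zhu, "Model-free learning for risk-constrained linear quadratic regulator with structured feedback in networked systems," arXiv:2204.01779, 2022.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

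[3] A. Tsiamis, D. S. Kalogerias, L. F. O. Chamon, A. Ribeiro, and G. J. Pappas, "Risk-constrained linear-quadratic regulators," *IEEE CDC*, 2020.

[4] F. Zhao, K. You, and T. Başar, "Global convergence of policy gradient primal-dual methods for risk-constrained LQRs," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[5] V. D. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[6] E. Minasyan, P. Gradu, M. Simchowitz, and E. Hazan, "Online control of unknown time-varying dynamical systems," arXiv:2202.07890, 2022.

[7] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[8] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[9] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728, 2026.

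[10] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[12] A. Gattami, "Generalized linear quadratic control," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[13] B. Ninness and F. Gustafsson, "A unifying construction of orthonormal bases for system identification," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[14] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

## Appendix

### A. Proof of Lemma 1

**Two tests.** For real $t$, define
$$\psi_1(y;t)=1+\tfrac43y+\mathrm it\big(\tfrac43y+\tfrac89y^2\big),\qquad\psi_2(y;t)=1+\tfrac35t\,y\big(y-\tfrac12\big).$$
For $t=\pm1$ and $|y|\le1$, both avoid $(-\infty,0]$. Indeed, $\psi_1(y;\pm1)=(1+\frac23(1\pm\mathrm i)y)^2$ is the square of a number with positive real part, and $|\psi_2-1|\le0.9$.

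Say that $\psi_1$ *fails* if $|t|\le2/3$, and that $\psi_2$ *fails* if $|t|\ge2$. A failing test has a zero with $0<|y|<1$. For $\psi_2$, the product of the zeros has modulus $5/(3|t|)<1$. For $\psi_1$, note that if $1+b_1y+b_2y^2=(1+\lambda_1y)(1+\lambda_2y)$ with $|\lambda_1|,|\lambda_2|\le1$, then
$$|b_1-b_2\bar b_1|=\big|\lambda_1(1-|\lambda_2|^2)+\lambda_2(1-|\lambda_1|^2)\big|\le1-|b_2|^2.$$
A failing $\psi_1$ violates this, since $\operatorname{Re}(b_1-b_2\bar b_1)-(1-|b_2|^2)=\frac13-\frac{32}{81}t^2>0$.

These zeros are uniformly robust. There are an absolute constant $\eta_0>0$ and a fixed compact set $\mathcal R\subset\{\operatorname{Re}s<0\}$ with the following property.

> (∗) If $\psi(\cdot\,;t)$ fails, then every function that is holomorphic near $\mathcal R$ and within $\eta_0(1+|t|)$ of $\psi(e^s;t)$ on $\mathcal R$ has a zero in $\mathcal R$.

To see this, divide each failing test by $1+|t|$, and adjoin the limits $\pm\frac35y(y-\frac12)$. This gives a compact family of nonzero polynomials, each with a zero $e^{s_0}$ where $\operatorname{Re}s_0<0$. For each member, Rouché's theorem on a small disk about $s_0$ gives a tolerance valid for all nearby members. A finite subcover gives $\eta_0$, and $\mathcal R$ is the union of the corresponding closed disks.

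For $a\in\mathbb R^r$, form the tests $\psi_1(\cdot\,;a_i)$ and $\psi_2(\cdot\,;a_i)$ for each $i$, and $\psi_2(\cdot\,;a_i+a_j+a_k)$ for each triple $(i,j,k)$. List them as $\Theta_1,\dots,\Theta_\ell$. If $a\in\{\pm1\}^r$ splits $\mathcal T$, every test has $t=\pm1$.

If $\mathcal T$ is not splittable, then for every $a\in\mathbb R^r$ some test fails with
$$1+|t|\ge(1+\|a\|_\infty)/3.\tag{6}$$
When $\|a\|_\infty\ge2$, use $\psi_2$ at a largest coordinate. Otherwise any failing test satisfies (6). One exists, because if all $|a_i|>2/3$, then some triple has constant sign and its sum exceeds $2$ in modulus.

**Assembly.** Let $c_1,c_2,c_3$ be sufficiently large absolute integer constants, and set
$$d=c_1\ell(4\ell+4),\qquad P=c_2\ell d,\qquad N=2P+d,\qquad\eta=1/(c_3N).$$
For $1\le j\le\ell$, put $\omega_j=\exp\big(\mathrm i\pi\frac{\ell+1+j}{2\ell+2}\big)$ and $\omega_{-j}=\bar\omega_j$. These are distinct $(4\ell+4)$-th roots of unity in the open left half-plane. Let $\Theta_{-j}$ be $\Theta_j$ with conjugated coefficients. The normalized Fejér kernel is
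$$\varphi(\zeta)=\frac1d\sum_{|k|<d}\Big(1-\frac{|k|}d\Big)\zeta^k,\qquad\varphi(e^{\mathrm i\theta})=\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^2.$$
Its coefficients are nonnegative and sum to one, and it vanishes at every $d$-th root of unity except $1$. Define
$$\hat q_a(\zeta)=1+\sum_{1\le|j|\le\ell}\varphi(\zeta/\omega_j)\big(\Theta_j(\zeta^P)-1\big).$$
Since $P\ge d$, this is a real polynomial of degree less than $N$. It is affine in $a$, and $\hat q_a(0)=\hat q_a(1)=1$.

Write $\hat q_a=\hat q^{(0)}+\sum_ia_i\hat q^{(i)}$. Replace each $\hat q^{(i)}$ by a rational $q^{(i)}\in\mathbb R^N$ that is within $\eta/(r+1)$ of it on the unit disk and has the same values at $0$ and $1$. This takes polynomial time: round the coefficients, keep the constant one, and correct the linear one. Put $q_a=q^{(0)}+\sum_ia_iq^{(i)}$. On the disk,
$$|q_a-\hat q_a|\le\eta(1+\|a\|_\infty).$$
Let $L$ be the span of $q^{(0)},\dots,q^{(r)}$. Every $q\in L$ has $q(0)=q(1)$. If this value is nonzero, then $q=q(1)q_a$ for some $a$.

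**Part (a).** Let $a$ split $\mathcal T$. Let $E$ be the union of the segments from $1$ to the values $\psi_i(y;\pm1)$, for $i=1,2$ and $|y|\le1$. This fixed compact set is closed under conjugation and has some distance $3\eta_1>0$ from $(-\infty,0]$.

For $|\zeta|=1$, all but at most one of the $\omega_j$ are at angular distance at least $\pi/(4\ell+4)$ from $\zeta$. For these, $\varphi(\zeta/\omega_j)\le(c_1\ell)^{-2}$. The remaining weight lies in $[0,1]$. Thus $\hat q_a(\zeta)$ is within $\eta_1$ of $E$, and $q_a(\zeta)$ is within $2\eta_1$ of $E$.

So $q_a$ avoids $(-\infty,0]$ on the circle, and by the argument principle it has no zero in the disk. The maximum principle for $q_a$ and $1/q_a$ gives $\eta_1\le|q_a|\le O(1)$ there. This proves (a).

**Part (b).** Write $q=q(1)q_a$, and take a failing test $\Theta_j$ that satisfies (6). For $s\in\mathcal R$, put $\zeta=\omega_je^{s/P}$. Then $\zeta^P=e^s$, and $\zeta\in\Omega$ when $c_2$ and $c_3$ are large. For every $k$,
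$$\varphi(\zeta/\omega_k)=\varphi(\omega_j/\omega_k)+O(d/P),$$
and $\varphi(\omega_j/\omega_k)$ is $1$ for $k=j$ and $0$ otherwise. Summing the $2\ell$ terms gives
$$|\hat q_a(\zeta)-\Theta_j(e^s)|\le O(1/c_2)(1+\|a\|_\infty).$$
If $f$ is within $\eta$ of $q$ on $\Omega$, then $f(\zeta)/q(1)$ is within $(O(1/c_2)+3\eta)(1+\|a\|_\infty)$ of $\Theta_j(e^s)$. By (6), this is at most $\eta_0(1+|t|)$. Property (∗) gives a zero of $f$ in $\Omega$. ∎

### B. Proof of Lemma 2

Let $\zeta$ be the unit delay and $K=(k_1,\dots,k_n)$. The plant (4) satisfies
$$x_i=\zeta^iu+\sum_{j\le i}\zeta^{i-j+1}w_j.\tag{7}$$
Hence $g(\zeta)u=-f(\zeta)^\top w$, where
$$g(\zeta)=1+\sum_ik_i\zeta^i=\det\big(I-\zeta(A-BK)\big),\qquad f_j(\zeta)=\sum_{i\ge j}k_i\zeta^{i-j+1}.$$
The gain is stabilizing exactly when $g$ has no zero in the closed unit disk, and then $g(1)>0$. With $p=-f(1)\in\mathbb R^n$,
$$g(\zeta)=g(1)+(1-\zeta)p(\zeta),\qquad\nu=\frac{p^\top\bar w}{g(1)},\qquad\sigma=\Big\|\frac{F^\top f}g\Big\|_{H^2}.\tag{8}$$

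**Parts (a) and (b).** Let $q\in\mathbb R^N$ have $q(0)=q(1)=1$ and $\eta\le|q|\le1/\eta$ on the disk. By Parseval's identity, $\|q\|\le1/\eta$. Set
$$\tau=\frac{\eta^6\beta^2}{\nu_0^2},\qquad\theta=\frac{\tau\nu_0}{M\beta},\qquad p=(1-\tau)q+\theta\zeta^N,\qquad g=\tau+(1-\zeta)p.$$
Since $g(0)=1$ and $\deg g\le n$, this defines a gain. We have $\tau,|\theta|\le\eta^6$ and $\|p\|_1\le2\eta^{-2}$. On the closed disk,
$$|p|\ge\eta/2,\qquad|1-p(\zeta)|\le2\eta^6+2\eta^{-3}|1-\zeta|,\qquad|1+\tau-\zeta|\ge\max\{\tau,|1-\zeta|\}.$$
The identity $g=(1+\tau-\zeta)p+\tau(1-p)$ therefore gives
$$|g|\ge\tfrac\eta4|1+\tau-\zeta|.$$
So the gain is stabilizing, and $\nu=\nu_0$ by (8).

Next, $\sum_i|k_i|\le4\eta^{-2}$, so $|f_j(\zeta)-f_j(1)|\le8\eta^{-3}|1-\zeta|$. Also $f_n=-\theta\zeta$. On the unit circle, (3) yields
$$\|F^\top f\|\le\|F_\epsilon q\|+M|\theta|+24\eta^{-4}|1-\zeta|.$$
Since $\|(1+\tau-\zeta)^{-1}\|_{H^2}\le\tau^{-1/2}$ and $M|\theta|\tau^{-1/2}=\eta^3$, we obtain
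$$\sigma\le4\eta^{-4}\|F_\epsilon q\|\,|\nu_0|/\beta+100\eta^{-5}.$$
For (a), take $q\equiv1$, which gives $\sigma\le112\eta^{-5}|\nu_0|/\beta$. For (b), take $q$ from Lemma 1(a). Then $\|F_\epsilon q\|\le2\epsilon/\eta$, which gives $\sigma\le108\eta^{-5}$.

**Part (c).** Factor $g=\prod_{i=1}^n(1-\lambda_i\zeta)$ with $|\lambda_i|<1$. The Takenaka–Malmquist functions
$$\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_i\zeta}\prod_{j<i}\frac{\zeta-\bar\lambda_j}{1-\lambda_j\zeta},\qquad1\le i\le n,$$
form an $H^2$-orthonormal basis of $\{h/g:\deg h<n\}$ [13]. Their squared moduli at $\zeta=1$ sum to
$$D=\sum_i\frac{1-|\lambda_i|^2}{|1-\lambda_i|^2}=\sum_i\operatorname{Re}\frac{1+\lambda_i}{1-\lambda_i}=n-\frac{2g'(1)}{g(1)}=n+\frac{2p(1)}{g(1)}.$$
Each entry of $F^\top f/(\zeta g)$ lies in this space. Applying Cauchy–Schwarz to each entry and summing gives
$$\|F^\top p\|\le\sigma\sqrt D\,g(1),\qquad\text{and hence}\qquad|\nu|\le\beta\sigma\sqrt D.\tag{9}$$

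Suppose that $\sqrt D>32\eta^{-2}(1+\sigma)$. Then $D>2n$, so $p(1)\ge Dg(1)/4>0$. By (9), the polynomial $\tilde p=p/p(1)$ satisfies
$$\|F^\top\tilde p\|\le4\sigma/\sqrt D\le\eta^2/8.$$
Let $q$ be the projection of its first $N$ coefficients onto $L$. By (3) and $M\geq1$, we have $\|\tilde p-q\|\le\eta^2/4$. Thus $|\tilde p-q|\le\eta/4$ on the disk, and $q(1)\ge1/2$.

On $\Omega$ we have $|1-\zeta|\ge1$, so (8) gives
$$\Big|\frac{g(\zeta)}{(1-\zeta)p(1)}-q(\zeta)\Big|\le\frac\eta4+\frac4D\le\eta.$$
By Lemma 1(b), $g$ has a zero in $\Omega$. This contradicts stability. Therefore $\sqrt D\le32\eta^{-2}(1+\sigma)$, and (9) gives $|\nu|\le64\eta^{-2}\beta(1+\sigma^2)$. ∎

### C. Proof of Theorem 1

Use the plant (4) with
$$R=1,\qquad Q=M^{-2}\operatorname{diag}(\rho I_N,1),\qquad\rho=1/(c_0N),$$
where $c_0$ is a large integer constant. Put $v=\operatorname{tr}F_\epsilon^2\le9N$ and $\Delta=M(\beta+\gamma/2)$.

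The summands in (7) are independent, so $\operatorname{Var}x_i=\sigma^2+\sum_{j\le i}W_{jj}$. Also $\mathbb Ex_i=\nu$ for $i\le N$, and $\mathbb Ex_n=\nu+M\beta$. It follows that
$$1+\sigma^2\le R_0\le4(\sigma^2+\nu^2)+21N.\tag{10}$$
Since $F$ and $Q$ are block diagonal, (2) splits into a term for $x_n$ and a term $R'$ for the first $N$ states. Using $\hat x_{n,t+1}=x_{N,t}+M\beta$, we get
$$R_c=\chi-\gamma^2+\frac4{M^2}\big[v+\sigma^2+(\nu+\Delta)^2\big]+R',\qquad0\le R'\le\frac{1+\sigma^2+\nu^2}{M^4}.\tag{11}$$
The last bound holds for large $c_0$, because (2) and (3) give
$$R'\le\rho^2M^{-4}\big[72N(\sigma^2+\nu^2+9N)+O(N)\big].$$

Now choose
$$\beta=\epsilon=\frac1{40C^2G},\qquad M=\frac{3C}{\beta^3},\qquad J=5C,\qquad\Lambda_0=M^2,$$
and $\delta=\chi-\gamma^2+4(v+\Delta^2-\Delta)/M^2$. Then $\Delta\ge3C/\beta^2$, and
$$M^2(R_c-\delta)=4\big[\sigma^2+\nu^2+\Delta(2\nu+1)\big]+M^2R'.\tag{12}$$
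If $\nu=-1$ and $\sigma^2\le C/\beta^2$, the right side is at most $5\sigma^2+6-4\Delta\le-1$. So the gain $K^0$ of Lemma 2(a), with $\nu_0=-1$, is feasible with margin at least $M^{-2}$.

If $\mathcal T$ is splittable, the gain of Lemma 2(b) with $\nu_0=-1$ is feasible for the same reason. By (10), its cost is at most $4(C+1)+21N\le J$.

Suppose that $\mathcal T$ is not splittable, and let $K\in\mathcal K$ and $\Lambda\ge\Lambda_0$. If $\nu\ge-1/4$, then (12) gives $\Phi(K)\ge2\Delta>GJ$. Otherwise, Lemma 2(c) and (10) give
$$\Phi(K)\ge1+\sigma^2>\frac1{4C\beta}=2GJ.$$

The size bounds follow from the displayed formulas, (3) and (10), since the entries of $F_\epsilon$ have the common denominator $N/\epsilon$. Finally, $\Phi=R_0$ on feasible gains. Taking $G=\lceil n^c\rceil$ therefore gives both approximation statements. ∎

### D. Proof of Theorem 2

**Part (a).** By (2), every gain feasible for (1) is feasible for (5). The objective of (5) is at most $R_0$, so its optimal value is at most $R_0^*$. At $K^{\mathrm c}$ we have $\mu\mu^\top\preceq b^2\Sigma$, which gives $R_0(K^{\mathrm c})\le(1+b^2)R_0^*$.

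The same matrix inequality gives
$$\|2F^\top Q\mu\|^2\le b^2\big(V+4\operatorname{tr}S^2\big)\le c_*b^2(V+m_0)\le c_*b^2\delta.$$
Also $\gamma^2\|\operatorname{dg}S\|^2\le(\Gamma-1)m_0$, so $V+m_0+\gamma^2\|\operatorname{dg}S\|^2\le\Gamma\delta$. The triangle inequality in (2) now yields
$$\sqrt{R_c(K^{\mathrm c})}\le\sqrt{\Gamma\delta}+b\sqrt{c_*\delta}.$$

**Part (b).** Since $\alpha<\Gamma$, we can fix a rational $\vartheta>0$ with $\chi-\vartheta>\alpha(\chi-\gamma^2+\vartheta)$. Use the plant and weights of Appendix C, with $\delta=\chi-\gamma^2+\vartheta$. Choose polynomially bounded positive integers $M$, $1/\beta$ and $1/\epsilon$, in this order, so that
$$M\ge\frac2\gamma,\quad M^2\vartheta\ge6C+(1+\gamma)^2,\quad\beta\le\min\Big\{b_0,\frac1{2CM(1+\gamma)}\Big\},\quad\epsilon\le\frac\beta{M(1+\gamma)}.$$
Then $1\le M\gamma/2\le\Delta\le M(1+\gamma)$.

If $\mathcal T$ is splittable, apply Lemma 2(b) with $\nu_0=-\Delta$. By (11), the resulting gain has
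$$R_c\le\chi-\gamma^2+M^{-2}\big[36N+5C+1+(1+\gamma)^2\big]\le\delta.$$

If $\mathcal T$ is not splittable, Lemma 2(c) gives $2\Delta|\nu|\le1+\sigma^2$ for every $K\in\mathcal K$. Hence $\sigma^2+(\nu+\Delta)^2\ge\Delta^2-1$, and
$$R_c\ge\chi-4/M^2\ge\chi-\vartheta>\alpha\delta.$$

It remains to identify $K^{\mathrm c}$. At $K=0$,
$$V+m_0\le\chi-\gamma^2+4v/M^2+M^{-4}\le\delta.$$
The objective of (5) is a constant plus a positive multiple of $\sigma^2$, and $\sigma^2\ge KWK^\top$. So $K^{\mathrm c}=0$ is its unique minimizer. There $\mu=\bar w$ and $\Sigma\succeq W$, which gives $b\le\beta$. ∎

### E. Proof of Theorem 3

Let $A_0$ be the state matrix of the delay line of length $N$. With state $x=(z,s)\in\mathbb R^N\times\mathbb R$ and $\xi_t=(\xi_t',\xi_t'')$, take
$$z_{t+1}=A_0z_t+e_1u_{1,t}+F_\epsilon\xi'_t,\qquad s_{t+1}=Hu_{2,t}+H+\xi''_t.$$
Here $H\ge1$ is an integer chosen below, and $\epsilon=\eta/(2H)$. The bias is $H$.

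**Part (a).** Take $q$ from Lemma 1(a), and use
$$u_1=q^\top(I-A_0)z+s/H,\qquad u_2=-q^\top z/4.$$
Since $q(0)=1$, the variable $y=Hq^\top z$ satisfies
$$y_{t+1}=y_t+s_t+Hq^\top F_\epsilon\xi_t',\qquad s_{t+1}=-y_t/4+H+\xi_t''.$$
This subsystem has the double eigenvalue $1/2$, and both noise variances are at most one by (3). On the invariant subspace $y=s=0$, the noiseless dynamics agree with those of the delay line under the gain $q^\top A_0$. The polynomial $g$ of that gain is $q$. So the whole closed loop is stable.

We have $\mathbb Es=0$ and $\mathbb Ey=4H$, and both variances are $O(1)$. Thus $s$, $q^\top z$ and $u_2$ have second moments $O(1)$. By (7), $q^\top z$ differs from $\zeta q(\zeta)u_1$ by a centered noise term of standard deviation at most $3\sqrt N\|q\|_1$. Since $|q|\ge\eta$ on the circle, $\mathbb Eu_1^2$ is at most polynomial in $1/\eta$. By (7), so is $\mathbb E\|z\|^2$.

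Finally, (2) gives $R_c\le72\,\mathbb E\|x\|^2+O(N)$. So $R_0$ and $R_c$ are both at most an integer $J$ that is a fixed polynomial in $1/\eta$, independent of $H$.

**Part (b).** Since $q(0)=q(1)$ on $L$, the vector $\mathbf 1-e_1$ is orthogonal to $L$. By (3),
$$\|F_\epsilon f\|\ge\frac1{2\sqrt N}\Big|\sum_{j\ge2}f_j\Big|\qquad\text{for all }f\in\mathbb C^N.\tag{13}$$

Suppose that some $K\in\mathcal K$ has $\min\{R_0,R_c\}\le GJ$. Then
$$\mathbb Es^2\le T,\qquad(\mathbb Eu_1)^2\le T,\qquad T=c_4GJ,$$
for an integer constant $c_4\ge1$. This is immediate if $R_0\le GJ$. If $R_c\le GJ$, then (2) bounds both $\mathbb E(2\hat s+\gamma)^2$ and $\|2F_\epsilon\mathbf 1\,\mathbb Eu_1+\gamma\operatorname{dg}F_\epsilon^2\|^2$ by $GJ$. The claim then follows from $\mathbb Es^2=\mathbb E\hat s^2+1$, $\|F_\epsilon\mathbf 1\|\ge\sqrt N/4$ and $\|\operatorname{dg}F_\epsilon^2\|\le9\sqrt N$.

The number $T$ does not depend on $H$, so we may choose $H=64T^2\eta^{-2}$. Write $Hu_2=h^\top z+h_0s$. Since $\Sigma\succeq W$,
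$$h_0^2\le\operatorname{Var}(Hu_2)=\operatorname{Var}s-1\le T.$$
So $h^\top z$ has standard deviation at most $2T$. Its mean satisfies
$$|h(1)\,\mathbb Eu_1|=|\mathbb Es-H-h_0\mathbb Es|\ge H/2.$$
For $p=h/h(1)$, the standard deviation $\varsigma$ of $p^\top z$ therefore obeys
$$\varsigma\le4T^{3/2}/H\le\eta^2/16.\tag{14}$$

Now $\|\Pi p\|\le2\|F_\epsilon p\|\le2\varsigma$. So $p$ is within $\eta/8$ on the disk of a member of $L$, and $p(1)=1$. By Lemma 1(b), $p$ has a zero $\zeta_0\in\Omega$.

We use the classical fact that feedback cannot alter a disturbance response at a nonminimum-phase zero [14]. By (7), the transfer function from $\xi'$ to $p^\top z$ is
$$\zeta p(\zeta)U(\zeta)+f(\zeta)^\top F_\epsilon,\qquad f_j(\zeta)=\sum_{i\ge j}p_i\zeta^{i-j+1},$$
where $U$ is the stable transfer function from $\xi'$ to $u_1$. Its $H^2$ norm is at most $\varsigma$. Evaluating at $\zeta_0$ gives
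$$\|F_\epsilon f(\zeta_0)\|\le\frac{\varsigma}{\sqrt{1-|\zeta_0|^2}}\le\frac\varsigma{\sqrt\eta}.$$
On the other hand, $f_1(\zeta_0)=\zeta_0p(\zeta_0)=0$, and
$$\sum_jf_j(\zeta_0)=\frac{\zeta_0}{1-\zeta_0}\big(p(1)-\zeta_0p(\zeta_0)\big)=\frac{\zeta_0}{1-\zeta_0}.$$
This has modulus at least $1/4$. By (13), $\|F_\epsilon f(\zeta_0)\|\ge1/(8\sqrt N)\ge\sqrt\eta/8$. Hence $\varsigma\ge\eta/8$, which contradicts (14). ∎
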